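# A NECESSARY AND SUFFICIENT CONDITION FOR THE GAUSSIAN BOOTSTRAP TO GENERATE SHARP UNIFORM BANDS

Claude

*Autonomous unpublished manuscript*

We study the empirical process of independent, identically distributed observations, indexed by any countable class of functions for which its expected sup-norm is finite. The class and the law may change with the sample size. We call a bootstrap *sharp* if, simultaneously for bands of all shapes, it reproduces the expected width needed to cover the process, with a mean error negligible against the expected sup-norm. We prove that the bootstrap with Gaussian weights is sharp if and only if an explicit chaining functional of the sample is negligible in mean. This is a counterpart of the Giné–Zinn theorem which requires no limit process. The same condition is necessary for Efron's bootstrap, and sufficient for it when small resamples are negligible. Under the condition, one Gaussian replicate estimates the sup-norm error up to a factor $1+o_{\mathbb P}(1)$ exactly when the largest pointwise standard error is negligible. We apply these results to kernel estimators and to the empirical Wasserstein distance.

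*Keywords:* bootstrap, empirical processes, uniform bands, generic chaining, Lindeberg–Feller condition, density estimation

*Classification:* 62G09, 62G15, 62G20, 60G15

## 1. UNIFORM DEVIATIONS OF EMPIRICAL PROCESSES

Let $X_1,X_2,\ldots$ be independent and identically distributed [iid] observations with law $P$. Let $P_n$ be the empirical measure of the first $n$ of them, and let $\mathcal F$ be a class of $P$-integrable functions. Both $P$ and $\mathcal F$ may depend on $n$ in an arbitrary way. We write $\|x\|=\sup_{f\in\mathcal F}|x(f)|$ and set

$$Y_i(f)=f(X_i)-Pf,\qquad S_m=\sum_{i=1}^mY_i,\qquad D_n=\|S_n\|,\qquad w_n=\mathbb ED_n. \tag{1}$$

Our only standing assumptions are:

$(F.1)$ $\mathcal F$ is countable, and $0\in\mathcal F=-\mathcal F$;

$(F.2)$ $0<w_n<\infty$.

Adding $0$ and $-\mathcal F$ to a class does not change $D_n$.

The motivating example is the class of the functions $\pm K((\mathbf x-\cdot)/h^{1/p})$, for $\mathbf x\in\mathbf I\subset\mathbb R^p$. Here $D_n/(nh)$ is the sup-norm deviation of a kernel density estimator from its mean. Deheuvels and Derzko [8] and Deheuvels [7] showed that one bootstrap replicate of this deviation estimates it up to a factor $1+o_{\mathbb P}(1)$. They assumed a continuous positive density, $h\to0$ and $nh/\log n\to\infty$, and they proved that both quantities obey the same explicit limit law. That argument does not tell which property of the problem makes resampling sharp. Our purpose is to identify this property.

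Let $|x|$ be the Euclidean norm of $x\in\mathbb R^N$. For $k\ge0$, let

$$\|x\|_{[k]}=\max_{\#I\le2^k}\Big(\sum_{i\in I}x_i^2\Big)^{1/2}$$

be the Euclidean norm of its $2^k$ largest coordinates. An *admissible sequence* for a finite $T\subset\mathbb R^N$ is a nested sequence of partitions $\mathcal A_k$ with $\mathcal A_0=\{T\}$ and $\#\mathcal A_k\le2^{2^k}$. The cell of $t$ is $A_k(t)$. Talagrand's functionals [25] are

$$\gamma_2(T)=\inf\sup_t\sum_{k\ge0}2^{k/2}\operatorname{diam}_2A_k(t),\qquad \gamma_1(T)=\inf\sup_t\sum_{k\ge0}2^{k}\operatorname{diam}_\infty A_k(t).$$

The infima are over admissible sequences, and the subscripts indicate the norm. We introduce

$$\Gamma(T)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\operatorname{diam}_{[k]}A_k(t)\ \le\ \min\{\gamma_2(T),\gamma_1(T)\}. \tag{2}$$

For infinite $T$, each functional is defined as its supremum over finite subsets. Put

$$t(f)=\big(f(X_i)-P_nf\big)_{i\le n},\qquad T_n=\{t(f):f\in\mathcal F\}.$$

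The condition at the center of this paper is

$(C)$ $\quad\mathbb E\,\Gamma(T_n)=o(w_n)$ as $n\to\infty$.

**Remark 1.1.** For $\mathcal F=\{0,\pm f\}$ we have $\Gamma(T_n)=2\max_i|f(X_i)-P_nf|$. Then $(C)$ is the classical requirement that the largest summand be negligible. In general, $(C)$ asks that the $2^k$ largest summands be negligible at the resolution where the class has entropy $2^k$.

## 2. RESAMPLED PROCESSES

Necessary and sufficient conditions for the bootstrap are known for one linear statistic (Hall [14], Mammen [19]). For a fixed class, Giné and Zinn [13] proved that the bootstrapped process has a Gaussian limit exactly when the class is Donsker. This excludes the kernel classes. For classes changing with $n$, Chernozhukov, Chetverikov and Kato [4, 5] and Giessing [12] give sufficient conditions. Chernozhukov, Chetverikov, Kato and Koike [6] give rates of Gaussian approximation which are optimal in the worst case over moment classes. For unrestricted classes, the expected bootstrap supremum has been compared with $w_n$ up to factors depending on the weights (see Maillard and Saumard [18]). We seek a criterion which decides each individual sequence $(P,\mathcal F)$.

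Let $S_n^*(f)=\sum_{i\le n}Z_it_i(f)$ and $D_n^*=\|S_n^*\|$. The weights are independent of the data and follow one of the two schemes of [7].

$(R.1)$ The $Z_i$ are iid, with a fixed law of mean 1 and variance 1, and $\mathbb Ee^{\lambda|Z_1|}<\infty$ for some $\lambda>0$ (see Mason and Newton [20]). The *Gaussian scheme* is the case $Z_i\sim N(1,1)$.

$(R.2)$ The $Z_i$ are the multinomial weights of Efron [10].

The resampled deviation of [7] is $D_n^*/(nh)$, up to the factor $n/\sum_iZ_i\to1$. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data. For two processes indexed by $\mathcal F$, define

$$\rho(U,V)=\sup_{\mathcal G,a}\Big|\mathbb E\max_{f\in\mathcal G}\{U(f)+a_f\}-\mathbb E\max_{f\in\mathcal G}\{V(f)+a_f\}\Big|, \tag{3}$$

where $\mathcal G\subset\mathcal F$ is finite and nonempty, and $a\in\mathbb R^{\mathcal G}$. Each pair $(\mathcal G,a)$ defines a family of *bands* $B^r=\{x:x(f)\le r-a_f\text{ for }f\in\mathcal G\}$. The maximum in (3) is the least $r$ for which $B^r$ covers the process. By $(F.1)$, two-sided bands are included.

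Let $\Delta_n$ be the $\rho$-distance between the conditional law of $S_n^*$ and the law of $S_n$. We say that a scheme is *sharp* if $\mathbb E\Delta_n=o(w_n)$.

**Theorem 2.1.** Assume $(F.1\text{–}2)$.

(i) The Gaussian scheme is sharp if and only if $(C)$ holds.

(ii) Under $(C)$, every scheme $(R.1)$ with sub-Gaussian weights is sharp.

(iii) Suppose also that $\mathbb E\max_{i\le n}\|Y_i\|^2=O(w_n^2)$. Then $(C)$ is equivalent to the following property of the Gaussian scheme. For each $\varepsilon>0$, with probability tending to 1, all bands satisfy

$$\mathbb P(S_n\in B^{-\varepsilon w_n})-\varepsilon\le\mathbb P^*(S_n^*\in B^0)\le\mathbb P(S_n\in B^{\varepsilon w_n})+\varepsilon. \tag{4}$$

Property (4) is consistency in the multivariate Lévy metric. It follows from consistency in the Kolmogorov distance over rectangles, the notion used in [5]. Under the envelope assumption of (iii), $(C)$ is therefore necessary for that notion as well.

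For Efron's scheme, let $S^*_{m,n}(f)=\sum_{j\le m}(f(X_j^*)-P_nf)$, where the $X_j^*$ are drawn independently from $P_n$. Small resamples are negligible when

$(E)$ $\quad\lim_{\lambda\downarrow0}\limsup_{n\to\infty}w_n^{-1}\,\mathbb E\|S^*_{\lceil\lambda n\rceil,n}\|=0$.

**Theorem 2.2.** Assume $(F.1\text{–}2)$.

(i) If $(R.2)$ is sharp, then $(C)$ holds.

(ii) Under $(E)$, the scheme $(R.2)$ is sharp if and only if $(C)$ holds.

(iii) If $\mathbb E\gamma_1(T_n)=o(w_n)$, then $(C)$ and $(E)$ hold, and all schemes $(R.1\text{–}2)$ are sharp.

We now return to a single replicate. Set $\widehat\sigma_n=\sup_f|t(f)|$.

**Corollary 2.3.** Under $(F.1\text{–}2)$ and $(C)$, the following are equivalent:

(a) $\widehat\sigma_n=o_{\mathbb P}(w_n)$;

(b) $D_n=(1+o_{\mathbb P}(1))w_n$;

(c) $D_n^*=(1+o_{\mathbb P}(1))D_n$ for the Gaussian scheme.

When they hold, (c) holds for every sharp scheme.

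In the next statement, $K$ satisfies $(K.1\text{–}2)$ of [7]. Thus it is right-continuous, of bounded variation and compactly supported, and it integrates to 1. The set $\mathbf I$ is a fixed box. Here and in Corollary 2.5, the class is replaced by a countable pointwise dense subclass.

**Corollary 2.4.** Consider the kernel class of §1.

(i) Let $P$ be arbitrary, with or without a density. If $w_n/\log n\to\infty$, all schemes $(R.1\text{–}2)$ are sharp. If also $n\sup_f\operatorname{Var}f(X_1)=o(w_n^2)$, they all give $D_n^*=(1+o_{\mathbb P}(1))D_n$.

(ii) Let $P$ be fixed, with a continuous positive density near $\mathbf I$. Let $h\to0$ and $\liminf nh/\log n>0$. Then the Gaussian scheme is sharp if and only if $nh/\log n\to\infty$. The same holds for $(R.2)$.

For the class of 1-Lipschitz functions vanishing at the origin, $D_n/n$ is the Wasserstein distance $W_1(P_n,P)$.

**Corollary 2.5.** Consider this class on $[0,1]^p$.

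(i) Let $p=2$ and $\sqrt n\,\mathbb EW_1(P_n,P)\to\infty$, which holds for the uniform law [1]. Then all schemes $(R.1\text{–}2)$ are sharp. The empirical measure $P_n^*$ of one Efron resample satisfies $W_1(P_n^*,P_n)=(1+o_{\mathbb P}(1))W_1(P_n,P)$.

(ii) If $p\ge3$ and $P$ is uniform, neither the Gaussian scheme nor $(R.2)$ is sharp.

**Remark 2.6.** Sharpness concerns all bands at once, including those chosen after seeing the data. One fixed band may be reproduced correctly when $(C)$ fails. For example, take $X_i\sim N(0,I_d)$, the coordinate functions, and $\log d\asymp n$. Conditioning on the Gaussian weights shows that $D_n^*/D_n\to1$ in probability. Yet, with high probability, $T_n$ contains $e^{cn}$ points at mutual distance at least $\sqrt n$, so that $\Gamma(T_n)\ge c'n\asymp w_n$. In particular, even exact normality of $S_n$ does not imply sharpness.

## 3. PROOFS

### 3.1. The general setup

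We first prove three inequalities for a non-random finite set $T\subset\mathbb R^N$. They extend to countable sets by monotone convergence. The main one is Proposition 3.3, which gives the necessity of $(C)$.

Let $g=(g_i)$ be standard Gaussian, and put $\ell(T)=\mathbb E\max_{t\in T}\langle g,t\rangle$. For random vectors $\xi,\xi'$, let $\rho_T(\xi,\xi')$ be the distance (3) between $(\langle\xi,t\rangle)_{t\in T}$ and $(\langle\xi',t\rangle)_{t\in T}$. Constants never depend on $N$ or $T$.

We use the following facts. The first three are in [25, Chapter 2].

$(T.1)$ $\ell(T)\asymp\gamma_2(T)$, with universal constants.

$(T.2)$ Let $u_1,\ldots,u_m$ be at mutual distance at least $a$, and let $V_j\neq\emptyset$ lie within distance $\sigma$ of $u_j$. Then $\ell(\bigcup_jV_j)\ge(c_1a-C_1\sigma)\sqrt{\log m}+\min_j\ell(V_j)$.

$(T.3)$ If $\#Q_0=1$ and $\#Q_k\le2^{2^k}$, then $\gamma_1(T)\le C\sup_t\sum_k2^k\operatorname{dist}_\infty(t,Q_k)$. Also $\gamma_1(T)\le C\int_0^\infty\log\mathcal N_\infty(T,r)\,\mathrm dr$, where $\mathcal N_\infty$ is the sup-norm covering number.

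$(T.4)$ (Sudakov–Fernique with common means; see [26].) If centered Gaussian vectors satisfy $\mathbb E(U_s-U_t)^2\le\mathbb E(V_s-V_t)^2$ for all $s,t$, then $\mathbb E\max_t(U_t+a_t)\le\mathbb E\max_t(V_t+a_t)$ for every $a$.

$(T.5)$ For each $k$, let $\mathcal V_k$ consist of at most $2^{2^{k+1}}$ variables with $\mathbb P(|V|>y)\le2e^{-y^2/b^2}$. A union bound gives $\mathbb E\sup_k2^{-k/2}\max_{V\in\mathcal V_k}|V|\le Cb$.

The pseudo-metric $\rho$ is positively homogeneous, and jointly convex under mixing of laws. Moreover,

$$\rho(U,U+W)\le\mathbb E\|W\|,\qquad\rho(U+W,V+W)\le\rho(U,V). \tag{5}$$

The first inequality holds for any $W$. The second holds for $W$ independent of $U$ and $V$: condition on $W$ and absorb it into $a$. Hence $\rho$ is subadditive over independent sums.

Let $\mathcal B_k$ be partitions of $T$, not necessarily nested, with $\#\mathcal B_k\le2^{2^{k+1}}$. Take $\mathcal A_0=\mathcal A_1=\{T\}$ and $\mathcal A_{k+2}=\mathcal B_0\vee\cdots\vee\mathcal B_k$. Since $\|x\|_{[k+r]}\le2^{r/2}\|x\|_{[k]}$, we get

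$$\Gamma(T)\le4\operatorname{diam}_\infty T+4\sup_t\sum_k2^{k/2}\operatorname{diam}_{[k]}B_k(t). \tag{6}$$

Applied to product partitions, this yields

$$\Gamma(T+T')\le8\{\Gamma(T)+\Gamma(T')\}. \tag{7}$$

### 3.2. Changing the law of the weights

Comparisons of the following type, with errors in terms of $\log\#T$, are due to Talagrand [24] and Sharma [23]. To reach the chaining functionals we use a nested soft maximum, as in Ruelle's cascades [22]. We show that it is self-concordant in the sense of Bach [2]. The splitting of a link at its $2^k$ largest coordinates follows Mendelson [21].

**Proposition 3.1.** Let the $\xi_i$ be iid, with mean 0, variance 1 and an exponential moment. For each $\varepsilon\in(0,1)$ there is a constant $C'$, depending on $\varepsilon$ and the law of $\xi_1$, such that

$$\rho_T(\xi,g)\le\varepsilon\ell(T)+C'\gamma_1(T).$$

If $\xi_1$ is sub-Gaussian, $\gamma_1(T)$ may be replaced by $\Gamma(T)$.

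*Proof. Step 1: a smooth maximum.* Assume $\#T\ge2$, and take an admissible sequence attaining $\gamma_1(T)$ within a factor 2. Let $j_0$ be the largest integer with $\operatorname{diam}_\infty T\le2^{-j_0}$. For $j\ge j_0$, let $k_j(t)$ be the first $k$ with $\operatorname{diam}_\infty A_k(t)\le2^{-j}$. The cells $A_{k_j(t)}(t)$ form nested partitions $\mathcal P_j$. They start from $\{T\}$ and reach the singletons at some level $j_1$.

Give such a cell the mass $p=2^{-2^{k_j(t)+1}}$. The masses in $\mathcal P_j$ sum to at most $\sum_k2^{-2^k}<1$. If $j>j_0$ and $k_j(t)=k$, then $k\ge1$ and $2^{-j}<\operatorname{diam}_\infty A_{k-1}(t)$. Hence

$$\sum_{j>j_0}2^{-j}2^{k_j(t)}\le8\gamma_1(T). \tag{8}$$

Fix $a\in\mathbb R^T$ and $\beta>0$, and put $\beta_j=\beta2^j$. At level $j_1$, set $F_{\{t\}}(x)=\langle x,t\rangle+a_t$. For a cell $v\in\mathcal P_j$ with children $v'\in\mathcal P_{j+1}$, set

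$$F_v=\beta_j^{-1}\log\sum_{v'}p(v')e^{\beta_jF_{v'}}.$$

Let $F$ be the function at the root, and let $M(x)=\max_t\{\langle x,t\rangle+a_t\}$. By (8),

$$M-C\gamma_1(T)/\beta\le F\le M. \tag{9}$$

*Step 2: derivatives.* Fix $x$ and a coordinate $i$, and let primes on functions denote $\partial/\partial x_i$. Run a Markov chain $(v_j)$ down the tree, with transition probabilities $p(v')e^{\beta_j(F_{v'}-F_v)}$. Then $F'_{v_j}$ is a martingale. It is also an average of $t_i$ over $t\in v_j$. Its increments $e_j=F'_{v_{j+1}}-F'_{v_j}$ therefore satisfy $\beta_j|e_j|\le\beta$. Differentiating the recursion gives

$$F''_{v_j}=\mathbb E\big[F''_{v_{j+1}}+\beta_je_j^2\,\big|\,v_j\big],\qquad F'''_{v_j}=\mathbb E\big[F'''_{v_{j+1}}+3\beta_je_jF''_{v_{j+1}}+\beta_j^2e_j^3\,\big|\,v_j\big].$$

Consequently,

$$F''=\sum_j\beta_j\mathbb Ee_j^2,\qquad F'''=\sum_j\beta_j^2\mathbb Ee_j^3+3\sum_{j<l}\beta_j\beta_l\mathbb Ee_je_l^2.$$

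For $j<l$,

$$\beta_j\beta_l|e_j|e_l^2\le\beta\beta_j|e_je_l|\le\tfrac12\beta\,2^{-(l-j)/2}(\beta_je_j^2+\beta_le_l^2).$$

Summing, we obtain $|F'''|\le9\beta F''$.

*Step 3: replacement.* Let $\phi(y)$ be $F$ as a function of $x_i=y$. By Step 2, $\phi(y)-\phi(0)-y\phi'(0)$ lies between the two numbers $\frac12\phi''(0)y^2e^{\pm9\beta|y|}$. By dominated convergence, some $\beta>0$ depending only on $\varepsilon$ and the law of $\xi_1$ gives

$$\mathbb E\phi((1-\varepsilon)g_i)\le\mathbb E\phi(\xi_i)\le\mathbb E\phi((1+\varepsilon)g_i).$$

Replacing one coordinate at a time, we get $\mathbb EF((1-\varepsilon)g)\le\mathbb EF(\xi)\le\mathbb EF((1+\varepsilon)g)$. Also $|\mathbb EM((1\pm\varepsilon)g)-\mathbb EM(g)|\le\varepsilon\ell(T)$. With (9), applied to each subset of $T$, this proves the first claim.

*Step 4: sub-Gaussian weights.* Take an admissible sequence attaining $\Gamma(T)$ within a factor 2. Choose one point $\pi_kt$ in each cell $A_k(t)$, and put $b_k(t)=\operatorname{diam}_{[k]}A_k(t)$. Write $\pi_{k+1}t-\pi_kt=x_k'+x_k''$, where $x_k'$ keeps the $2^k$ largest coordinates. Then $|x_k'|\le b_k(t)$ and $\|x_k''\|_\infty\le2^{-k/2}b_k(t)$. We have $t=\pi_0t+t'+t''$, where $t'=\sum_kx_k'$ and $t''=\sum_kx_k''$.

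By $(T.5)$, both $\mathbb E\max_t|\langle\xi,t'\rangle|$ and $\mathbb E\max_t|\langle g,t'\rangle|$ are at most $C'\Gamma(T)$. Thus $T''=\{t'':t\in T\}$ has $\ell(T'')\le\ell(T)+C\Gamma(T)$. By $(T.3)$ with $Q_k=\{\sum_{l<k}x_l''\}$, we have $\gamma_1(T'')\le C\Gamma(T)$. It remains to apply the first claim to $T''$. $\square$

### 3.3. Sampling the coordinates

An *$\eta$-sample* is a set $J\subset\{1,\ldots,N\}$ containing each index independently with probability $\eta$. We write

$$|x|_J^2=\eta^{-1}\sum_{i\in J}x_i^2,\qquad g^J=\eta^{-1/2}(g_i\mathbb 1_{i\in J})_i,\qquad\ell_J(T)=\mathbb E_g\max_{t\in T}\langle g^J,t\rangle.$$

The distance $\rho_T(g^J,g)$ is computed for fixed $J$.

**Proposition 3.2.** For $\varepsilon,\eta\in(0,1)$, we have $\mathbb E\rho_T(g^J,g)\le\varepsilon\ell(T)+C_{\varepsilon,\eta}\Gamma(T)$.

*Proof.* Merge two nearly optimal admissible sequences and shift the index by one. With $b_k,\pi_k$ as above and $d_k(t)=\operatorname{diam}_2A_k(t)$, the resulting sequence satisfies

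$$\sum_k2^{k/2}b_k(t)\le C\Gamma(T),\qquad\sum_k2^{k/2}d_k(t)\le C\ell(T).$$

For any vector $z$, Bernstein's inequality gives

$$\mathbb P\Big(\big||z|_J-|z|\big|>y\eta^{-1/2}\|z\|_\infty\Big)\le2e^{-cy^2}.$$

Apply this to each $x=\pi_ls-\pi_lt$ with its $2^l$ largest coordinates removed. The removed part has norm at most $\eta^{-1/2}\|x\|_{[l]}$ for both $|\cdot|$ and $|\cdot|_J$. By $(T.5)$, there is a variable $\Theta$ with $\mathbb E\Theta\le C\eta^{-1/2}$ such that $||x|_J-|x||\le\Theta\|x\|_{[l]}$ for all these $l$ and $x$.

Fix $J$ and an integer $r\ge1$. For $s\ne t$, let $k$ be the last level at which they share a cell. Taking $l=k+r$ gives

$$\big||s-t|_J-|s-t|\big|\le h_k(s)+h_k(t),\qquad h_k=\Theta2^{r/2}b_k+2\eta^{-1/2}d_{k+r}.$$

Let $H_t=\sum_kh_k(t)g_{k,A_{k+1}(t)}$, with new independent standard Gaussian variables. Then $\mathbb E(H_s-H_t)^2\ge h_k(s)^2+h_k(t)^2$. For $\alpha\in(0,1)$, it follows that

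$$|s-t|_J^2\le(1+\alpha)|s-t|^2+4\alpha^{-1}\mathbb E(H_s-H_t)^2.$$

The same holds with the two norms exchanged. Since $\ell_J(T)\le\eta^{-1/2}\ell(T)$, facts $(T.4\text{–}5)$ give

$$\rho_T(g^J,g)\le\alpha\eta^{-1/2}\ell(T)+C\alpha^{-1/2}\big\{\Theta2^{r/2}\Gamma(T)+\eta^{-1/2}2^{-r/2}\ell(T)\big\}.$$

Choose $\alpha$ small, then $r$ large, and take expectations. $\square$

### 3.4. The converse inequality

Let $R_J(T)=\max_{\emptyset\ne V\subset T}\{\ell(V)-\ell_J(V)\}$. Singletons show that $R_J(T)\ge0$.

**Proposition 3.3.** For each $\varepsilon\in(0,1)$ there are $\eta\in(0,\frac12]$ and $C_\varepsilon$ such that, for an $\eta$-sample $J$,

$$\Gamma(T)\le C\varepsilon\,\ell(T)+C_\varepsilon\,\mathbb ER_J(T),$$

where $C$ is universal.

If $\Gamma(T)$ is large, we shall find a subset of large width on which sampling shortens every distance. We start with one scale. The selection below adapts the halving algorithm of learning theory (see Littlestone [17]).

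**Lemma 3.4.** For each $\varepsilon\in(0,1)$ there are $\eta\in(0,\frac12]$, $\zeta>0$ and $k_0$ with the following property. Let $k\ge k_0$. Let $U\subset\mathbb R^N$ have $2^{2^k}$ points, with $\operatorname{diam}_2U\le d$ and $\|u-v\|_{[k]}\ge\varepsilon d$ for $u\ne v$. Then, with probability at least $1-e^{-\zeta2^k}$, some $U'\subset U$ with $\#U'\ge e^{\zeta2^k}$ satisfies

$$|u-v|_J\le(1-\varepsilon^2/8)|u-v|\quad\text{for all }u,v\in U'.$$

*Proof.* We may assume $d=1$ and $0\in U$. Put $L=2^k$ and $\tau_0=\varepsilon/\sqrt{8L}$. Coordinates of size at most $2\tau_0$ contribute at most $\varepsilon^2/2$ to $\|u-v\|_{[k]}^2$. Thus, for $u\ne v$,

$$\sum_i(u_i-v_i)^2\mathbb 1\{|u_i-v_i|>2\tau_0\}\ge\varepsilon^2/2. \tag{10}$$

*Step 1: choice of a threshold.* Let $m=\lceil13000\,\varepsilon^{-4}\rceil$, and let $\tau$ range over $2^{-j}\tau_0$ for $0\le j<m$. For each $u\in U$,

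$$\sum_\tau\tau\sum_i|u_i|\mathbb 1\{|u_i|\ge\tau\}\le2|u|^2\le2.$$

Hence there are one value $\tau$ and a set $U_0\subset U$, with $\#U_0\ge2^L/m$, on which the corresponding term is at most $2/m$. Let $z_i(u)$ be $u_i/\tau$ rounded toward zero, and put $\Lambda=2\eta/(m\tau^2)$. Then

$$\sum_i|z_i(u)|\le\Lambda/\eta\quad\text{for }u\in U_0. \tag{11}$$

Choose $\eta=\varepsilon^24^{-m}/1600$ and $\zeta=8\eta/(m\varepsilon^2)$. Whichever $\tau$ was selected, $2\zeta L\le\Lambda\le L/100$.

*Step 2: removing the large differences on $J$.* Generate $J$ as the set of values of a Poisson$(\lambda N)$ number of independent uniform indices, where $1-e^{-\lambda}=\eta$. Note that $\lambda\le2\eta$. Start from $U_0$. Whenever an index $i$ is drawn, keep only the points of the current set having the most frequent value of $z_i$.

Let $\mu_i$ be the average of $|z_i|$ over the current set. This step divides the cardinality by at most $1+10\mu_i$. Indeed, if $\mu_i\le\frac12$, a fraction at least $1-\mu_i$ of the points has $z_i=0$. Otherwise, at least half have $|z_i|\le2\mu_i$, and these take at most $4\mu_i+1$ values.

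By (11), the conditional mean of $1+10\mu_i$ is at most $1+10\Lambda/(\eta N)$. The final set $U_1$ therefore satisfies $\mathbb E(\#U_0/\#U_1)\le e^{20\Lambda}$. With probability at least $1-e^{-\Lambda}$,

$$\#U_1\ge e^{-21\Lambda}\#U_0. \tag{12}$$

By construction, $|u_i-v_i|\le2\tau$ for $u,v\in U_1$ and $i\in J$.

*Step 3: controlling the small differences.* For $u\neq v$ in $U_0$, let $y$ be $u-v$ with its coordinates of size above $2\tau$ set to zero. Call the pair *bad* if $|y|_J^2>|y|^2+\varepsilon^2/4$. The summands of $|y|_J^2$ and their total variance are at most $4\tau^2/\eta$. By Bernstein's inequality, the pair is bad with probability at most

$$\exp\{-\varepsilon^4\eta/(140\tau^2)\}=\exp\{-\varepsilon^4m\Lambda/280\}\le e^{-46\Lambda}.$$

So, with probability at least $1-e^{-\Lambda}$, there are at most $e^{-45\Lambda}(\#U_0)^2$ bad ordered pairs.

If (12) also holds, the graph of bad pairs on $U_1$ has average degree at most $e^{-3\Lambda}\#U_1$. For large $k$ we have $\#U_1\ge e^{3\Lambda}$. Turán's theorem then gives $U'\subset U_1$ with no bad pair and $\#U'\ge e^{3\Lambda}/2$. For $u\ne v$ in $U'$, Step 2 and (10) yield

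$$|u-v|_J^2=|y|_J^2\le|y|^2+\varepsilon^2/4\le|u-v|^2-\varepsilon^2/4\le(1-\varepsilon^2/4)|u-v|^2.$$

Finally, $2e^{-\Lambda}\le e^{-\zeta L}$ and $e^{3\Lambda}/2\ge e^{\zeta L}$ for $k\ge k_0(\varepsilon)$. $\square$

To combine the scales, we use a growth argument in the manner of Talagrand [25] and van Handel [15]. The points selected in Lemma 3.4 depend on $J$ and may be atypical. We therefore apply the argument to quantiles of a random functional.

*Proof of Proposition 3.3. Step 1: the functionals.* Take $\eta,\zeta,k_0$ from Lemma 3.4, enlarging $k_0$ so that $e^{-\zeta2^{k_0}}\le\frac14$. Put $\alpha=\varepsilon^2/16$. Call a set $V$ *contracted* if $|s-t|_J\le(1-\alpha)|s-t|$ for all $s,t\in V$. Let $\Phi_J(A)$ be the largest $\ell(V)$ over nonempty contracted $V\subset A$. By $(T.4)$, $\alpha\Phi_J(T)\le R_J(T)$.

For $k\ge k_0$, define the non-random number

$$\psi_k(A)=\max\big\{x:\mathbb P(\Phi_J(A)<x)\le2e^{-\zeta2^k}\big\}.$$

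It is nonnegative, nondecreasing in $A$ and nonincreasing in $k$. By Markov's inequality,

$$\psi_{k_0}(T)\le2\alpha^{-1}\mathbb ER_J(T). \tag{13}$$

By $(T.1)$, fix an admissible sequence whose Euclidean diameters satisfy $\sum_k2^{k/2}d_k(t)\le C\ell(T)$. Set

$$\theta=\min\Big\{\frac{\alpha\varepsilon\sqrt\eta}4,\frac{c_1\varepsilon}{2C_1}\Big\},\qquad\kappa=\frac{c_1\varepsilon\sqrt\zeta}4.$$

Choose an integer $r\geq1$ with $\zeta2^r\ge\zeta+2$ and $2^{-r/2}\le\varepsilon\theta$.

*Step 2: growth.* Let $k\ge k_0$, and let $A\in\mathcal A_k$ have diameter $d>0$. Suppose that $U\subset A$ has $2^{2^k}$ points at mutual $[k]$-distance at least $\varepsilon d$, and that $d_{k+r}(u)\le\theta d$ on $U$. We claim that

$$\psi_k(A)\ge2\kappa2^{k/2}d+\min_{u\in U}\psi_{k+r}(A_{k+r}(u)). \tag{14}$$

Outside an event of probability at most

$$e^{-\zeta2^k}+2^{2^k}\cdot2e^{-\zeta2^{k+r}}\le2e^{-\zeta2^k},$$

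the set $U'$ of Lemma 3.4 exists, and every cell $A_{k+r}(u)$, $u\in U$, contains a contracted $V_u$ with $\ell(V_u)\ge\psi_{k+r}(A_{k+r}(u))$.

The union of the $V_u$ over $u\in U'$ is contracted. Indeed, for $s\in V_u$ and $t\in V_v$ with $u\ne v$,

$$|s-t|_J\le(1-2\alpha)|u-v|+2\theta d\eta^{-1/2}\le(1-\alpha)(|u-v|-2\theta d)\le(1-\alpha)|s-t|.$$

By $(T.2)$, the width of this union is at least the right side of (14). This proves the claim.

*Step 3: new partitions.* Call $t$ *regular* at level $k\ge k_0$ if

$$d_{k+r}(t)\le\theta d_k(t)\quad\text{and}\quad\psi_k(A_k(t))-\psi_{k+r}(A_{k+r}(t))\le\kappa2^{k/2}d_k(t). \tag{15}$$

By (14), a cell of $\mathcal A_k$ with diameter $d>0$ cannot contain $2^{2^k}$ regular points at mutual $[k]$-distance at least $\varepsilon d$. Its regular points can thus be divided into fewer than $2^{2^k}$ sets of $[k]$-diameter at most $2\varepsilon d$. Put its other points in one further set. This defines a partition $\mathcal B_k$ with at most $2^{2^{k+1}}$ cells. For $k<k_0$, take $\mathcal B_k=\{T\}$.

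Fix $t$, and divide the sum in (6) into four parts.

- The levels $k<k_0$ contribute at most $2^{k_0}\operatorname{diam}_\infty T$.
- The regular levels contribute at most $C\varepsilon\ell(T)$.
- The levels violating the first condition of (15) contribute at most $\theta^{-1}\sum_k2^{k/2}d_{k+r}(t)\le C\varepsilon\ell(T)$.
- The levels violating the second contribute at most $r\psi_{k_0}(T)/\kappa$, because the differences in (15) are nonnegative and telescope.

With (13), we obtain

$$\Gamma(T)\le C\varepsilon\ell(T)+C_\varepsilon\mathbb ER_J(T)+2^{k_0+3}\operatorname{diam}_\infty T. \tag{16}$$

*Step 4: the largest coordinate.* Put $\delta=\varepsilon2^{-k_0}$. If $\operatorname{diam}_\infty T\le\delta\ell(T)$, we are done. Otherwise, take $x=s-t$ and $i$ with $|x_i|=\operatorname{diam}_\infty T$. Since $|x|=\sqrt{2\pi}\,\ell(\{s,t\})$, we have $x_i^2\ge\delta^2|x|^2/(2\pi)$.

The event $i\notin J$ has probability at least $\frac12$. Given this event, $|x|_J^2$ has mean $|x|^2-x_i^2$. Also $\sqrt{2\pi}\,R_J(T)\ge(|x|-|x|_J)_+$. Jensen's inequality now gives $\mathbb ER_J(T)\ge c\delta^2|x|\ge c\delta^2\operatorname{diam}_\infty T$. The last term of (16) is therefore absorbed by the second. $\square$

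### 3.5. Proof of Theorem 2.1

Write $[m]=\{1,\ldots,m\}$ and $T_m^\circ=\{(Y_i(f))_{i\le m}:f\in\mathcal F\}$. For finite $I\subset\mathbb N$, let $G_I=\sum_{i\in I}g_iY_i$. In a distance $\rho$, the symbol $G_I$ stands for the conditional law given the data.

The vectors $t(f)$ and $(Y_i(f))_{i\le n}$ differ by an element of one segment, of Euclidean length $2D_n/\sqrt n$. By (7), $(C)$ is equivalent to $\mathbb E\Gamma(T_n^\circ)=o(w_n)$. By (5), the Gaussian $S_n^*$ is within $D_n/\sqrt n$ of $G_{[n]}$. We may therefore work with $G_{[n]}$.

**Sufficiency.** Assume $(C)$. Proposition 3.1 with random signs and $\varepsilon=\frac12$, followed by symmetrization, gives $\mathbb E\|G_{[n]}\|=O(w_n)$.

Fix an integer $q\ge1$ and put $N=qn$. By (7), $\mathbb E\Gamma(T_N^\circ)=o(w_n)$. For a fixed $\eta$ and an $\eta$-sample $J\subset[N]$, Proposition 3.2 gives

$$\mathbb E\rho(G_J,\sqrt\eta\,G_{[N]})=o(w_n). \tag{17}$$

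The function $m\mapsto\mathbb E\|G_{[m]}\|$ is nondecreasing and subadditive. By (17) with $q=1$, its value at $\lfloor\eta n/2\rfloor$ is at most $C\sqrt\eta\,w_n+o(w_n)$. Since $\eta$ is arbitrary, any random $m$ independent of the data with $\mathbb Em=o(n)$ satisfies

$$\mathbb E\|S_m\|\le\sqrt{2\pi}\,\mathbb E\|G_{[m]}\|=o(w_n). \tag{18}$$

The first inequality here is Gaussian symmetrization.

Now take $q\ge2$ and $\eta=1/q$. Adding or deleting $O(\sqrt n)$ indices on average turns $J$ into a uniform $n$-subset of $[N]$. By (17), (18) and exchangeability, every $n$-subset $I\subset[N]$ satisfies

$$\mathbb E\rho(G_I,q^{-1/2}G_{[N]})=o(w_n). \tag{19}$$

Let $\overline G$ denote the unconditional law of $G_{[n]}$. Apply (19) to the two halves of $[2n]$, and average over the second half by convexity. This gives

$$\mathbb E\rho(G_{[n]},\overline G)=o(w_n). \tag{20}$$

Next apply Proposition 3.1 on $T_N^\circ$ to the bounded weights $(\mathbb 1_{i\in J}-\eta)/\sqrt{\eta(1-\eta)}$. Use (19) and average over the data. For unconditional laws, we obtain

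$$\rho\Big(\sum_{i\in J}Y_i-\eta S_N,\ \sqrt{1-\eta}\;\overline G\Big)=o(w_n).$$

By (18), the law of $\sum_{i\in J}Y_i$ is within $o(w_n)$ of that of $S_n$. By (19) and symmetrization, $\eta\mathbb E\|S_N\|\le Cq^{-1/2}w_n+o(w_n)$. Hence $\rho(S_n,\overline G)\le Cq^{-1/2}w_n+o(w_n)$ for every $q$. Together with (20), this shows that the Gaussian scheme is sharp. Part (ii) follows from Proposition 3.1 applied to $T_n$.

**Necessity.** If the Gaussian scheme is sharp, the triangle inequality gives

$$\mathbb E\|G_{[n]}\|=O(w_n),\qquad\delta_n:=\sup_{\#I=\#I'=n}\mathbb E\rho(G_I,G_{I'})=o(w_n). \tag{21}$$

We show that (21) alone implies $(C)$.

We first pass to smaller samples. Let $\#I=\#I'\le n$, and take a set $I''$ of $n-\#I$ indices disjoint from both. In $G_{I''}$ plus $k$ conditionally independent copies of $G_I$, replace the copies one at a time by copies of $G_{I'}$. By (5),

$$\rho(G_{I''}+\sqrt k\,G_I,\ G_{I''}+\sqrt k\,G_{I'})\le k\,\rho(G_{I''\cup I},G_{I''\cup I'}).$$

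Removing $G_{I''}$ gives $\mathbb E\rho(G_I,G_{I'})\le\sqrt k\,\delta_n+2k^{-1/2}\mathbb E\|G_{[n]}\|$. Since $k$ is arbitrary,

$$\sup_{\#I=\#I'\le n}\mathbb E\rho(G_I,G_{I'})=o(w_n). \tag{22}$$

Fix $\eta,\alpha\in(0,1)$ and positive integers $l,m$ with $(1-\alpha)\eta\le l/m<\eta$. Put $I_0=[\lceil n/m\rceil]$. The set $[n]$ is covered by $m$ sets of size $\#I_0$. With probability tending to 1, an $\eta$-sample $J\subset[n]$ contains $l$ disjoint sets of that size. On this event, $(T.4)$, (5) and (22) give, for all $\mathcal G\subset\mathcal F$,

$$\mathbb E^*\sup_{\mathcal G}G_{[n]}\le\sqrt m\,\mathbb E^*\sup_{\mathcal G}G_{I_0}+r_n,\qquad\mathbb E^*\sup_{\mathcal G}G_J\ge\sqrt l\,\mathbb E^*\sup_{\mathcal G}G_{I_0}-r_n.$$

Here $r_n$ does not depend on $\mathcal G$, and $\mathbb Er_n=o(w_n)$. The exceptional event is independent of the data, and on it $R_J(T_n^\circ)\le\ell(T_n^\circ)$. Therefore

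$$\mathbb ER_J(T_n^\circ)\le\alpha\,\mathbb E\|G_{[n]}\|+o(w_n).$$

As $\alpha$ is arbitrary, $\mathbb ER_J(T_n^\circ)=o(w_n)$ for each fixed $\eta$. Proposition 3.3 now gives $(C)$.

**Part (iii).** Let $M$ and $M^*$ be the maxima in (3) for $S_n$ and $S_n^*$. Since $0\in\mathcal F$, the variable $\max(M,x)$ is again such a maximum. Moreover,

$$\mathbb E\max(M,y)-\mathbb E\max(M,x)=\int_x^y\mathbb P(M\le u)\,\mathrm du.$$

The corresponding integral for $M^*$ thus differs from this one by at most $2\Delta_n$. Hence (4) holds whenever $2\Delta_n\le\varepsilon^2w_n$.

Conversely, assume (4). The conditional median of $D_n^*$ is then $O_{\mathbb P}(w_n)$. By the equivalence of Gaussian moments and medians [16, §3.1], $\mathbb E^*D_n^{*2}=O_{\mathbb P}(w_n^2)$.

The Hoffmann-Jørgensen inequality [16, Proposition 6.8] bounds the second moment of the norm of an independent symmetric sum. The bound is a constant times the sum of a squared quantile and the second moment of the largest term. After symmetrization it gives $\mathbb ED_n^2=O(w_n^2)$. It also gives $\mathbb E\ell(T_n^\circ)^2=O(w_n^2)$. Indeed, $\ell(T_n^\circ)$ is the norm of $\sum_ig_iY_i$ in $L^1(\mathbb P^*;\ell^\infty(\mathcal F))$, and is unchanged by sign changes of the $Y_i$.

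Normalize $\max_fa_f=0$, so that $|M|\le D_n$ and $|M^*|\le D_n^*$. Integrating (4), with these second moments controlling the tails, gives $\Delta_n=o_{\mathbb P}(w_n)$. Finally, $\Delta_n\le w_n+\ell(T_n^\circ)+D_n$, so $\Delta_n/w_n$ is bounded in $L^2$. Hence $\mathbb E\Delta_n=o(w_n)$, and part (i) applies. $\square$

### 3.6. Proof of Theorem 2.2

Let $\Pi_\lambda$ denote a Poisson variable of mean $\lambda$, and put $\omega(m)=\mathbb E^*\|S^*_{m,n}\|$. The function $\omega$ is nondecreasing and subadditive. A Poisson$(\lambda n)$ number of draws produces iid weights distributed as $\Pi_\lambda$.

Let $\lambda\le1$ and $b\ge1$. If iid variables $e_i$ satisfy $\mathbb P(|e_1|>x)\le b\,\mathbb P(\Pi_\lambda>x)$ for all $x>0$, then

$$\mathbb E^*\sup_{t\in T_n}|\langle e,t\rangle|\le Cb\,\omega(\lceil\lambda n\rceil). \tag{23}$$

To see this, symmetrize the $e_i$, which is allowed since $\sum_it_i=0$. For an independent copy $\Pi_\lambda'$, we have $\mathbb P(\Pi_\lambda>x)\le3\,\mathbb P(|\Pi_\lambda-\Pi_\lambda'|>x)$. Tail domination of independent symmetric weights by a factor implies domination of expected norms by that factor [16, Lemma 4.6]. Subadditivity of $\omega$ then gives (23). We shall also use that $\log\mathbb P(\Pi_\lambda>x)\sim-x\log x$ for fixed $\lambda$.

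(i) Sharpness gives $\mathbb E\omega(n)=O(w_n)$. By (23) with $e_i=g_i$, we get $\mathbb E\ell(T_n)=O(w_n)$.

Couple $(\Pi_k-k)/\sqrt k=g_1+e_1$ so that $e_1\to0$ in probability as $k\to\infty$. For fixed $\varepsilon>0$ and all large $k$, we claim that

$$\mathbb P(|e_1|>\varepsilon x)\le2\,\mathbb P(\Pi_1>x)\quad\text{for all }x>0. \tag{24}$$

This is trivial for $x<1$. On any fixed interval $[1,x_0]$, it follows from convergence in probability. For large $x$, use the Gaussian tail and Bennett's bound

$$\mathbb P(|\Pi_k-k|>z\sqrt k)\le2e^{-kH(z/\sqrt k)},\qquad H(y)=(1+y)\log(1+y)-y.$$

The quantity $kH(z/\sqrt k)$ increases with $k$. At $z=\varepsilon x/2$ and $k=16/\varepsilon^2$, it is asymptotic to $2x\log x$. This proves (24).

Fix such a $k$. By (5), $\rho(S^*_{kn,n},S_{kn})\le k\Delta_n$. For $n\ge k$, replacing $kn$ draws by a Poisson$(kn)$ number costs at most $2\omega(n)$. Divide by $\sqrt k$ and apply (23)–(24) to obtain

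$$\mathbb E\rho(G_{[n]},k^{-1/2}S_{kn})\le C(\varepsilon+k^{-1/2})w_n+o(w_n).$$

The law of $S_{kn}$ is non-random, so (21) follows. Hence $(C)$ holds.

(ii) Assume $(C)$ and $(E)$. By $(E)$ and subadditivity, replacing the multinomial weights by iid copies of $\Pi_1$ costs $o(w_n)$ in mean. Fix $\lambda\in(0,1)$. For all large $L$, the variable $\frac12\Pi_1\mathbb 1\{\Pi_1>L\}$ is stochastically smaller than $\Pi_\lambda$. By (23), discarding the weights above $L$ costs at most $C\omega(\lceil\lambda n\rceil)$.

The remaining weights are bounded, and their variance tends to 1 as $L\to\infty$. After standardization, Theorem 2.1(ii) applies to them. Letting $n\to\infty$, then $L\to\infty$, and then $\lambda\to0$ proves sharpness.

(iii) Condition $(C)$ follows from (2). Proposition 3.1 and Theorem 2.1 then show that every scheme $(R.1)$ is sharp. Chaining with Bernstein's inequality [25, Theorem 2.2.23] gives

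$$\omega(m)\le C\big\{\sqrt{m/n}\,\gamma_2(T_n)+\gamma_1(T_n)\big\}.$$

Since $\mathbb E\gamma_2(T_n)=O(w_n)$ under $(C)$, this implies $(E)$. $\square$

### 3.7. Proofs of the corollaries

*Corollary 2.3.* The means of $D_n$ and $\max(D_n,w_n)$ differ from their bootstrap versions by at most $\Delta_n$. Therefore

$$\big|\mathbb E^*|D_n^*-w_n|-\mathbb E|D_n-w_n|\big|\le3\Delta_n. \tag{25}$$

For the Gaussian scheme, the Poincaré inequality gives $\mathbb E^*|D_n^*-w_n|\le\widehat\sigma_n+\Delta_n$. Thus (a) implies (b). Under (b), Scheffé's lemma gives $\mathbb E|D_n-w_n|=o(w_n)$, and (25) yields (c) for every sharp scheme. Finally, the Gaussian scheme satisfies $\mathbb P^*(D_n^*>2D_n)\ge\mathbb P^*(|g_1|\widehat\sigma_n>2D_n)$. Since $D_n=O_{\mathbb P}(w_n)$, (c) implies (a). $\square$

For the negative statements we use an immediate consequence of (2). If $T$ contains more than $2^{2^k}$ points at mutual $[k]$-distance at least $r$, then

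$$\Gamma(T)\ge2^{k/2}r. \tag{26}$$

*Corollary 2.4.* (i) The kernel class is bounded, and its $L^2(P_n)$ covering numbers are at most $Cr^{-\nu}$ for $r<1$ [7, §3.2]. Hence $\mathcal N_\infty(T_n,r)\le C(1+\sqrt n/r)^\nu$. By $(T.3)$, $\gamma_1(T_n)\le C\log n$, and Theorem 2.2(iii) applies. The bound $\operatorname{Var}D_n\le n\sup_f\operatorname{Var}f(X_1)+Cw_n$ for bounded classes [3, Chapter 11] then verifies (b) of Corollary 2.3.

(ii) If $nh/\log n\to\infty$, the limit law [7, (20)] gives $w_n\ge c\sqrt{nh\log(1/h)}$. Thus $w_n/\log n\to\infty$, and (i) applies.

Otherwise, $nh\asymp\log n$ along a subsequence. There $w_n=O(\log n)$, by the moment bound of Einmahl and Mason [11, Proposition 1]. Choose $\lceil n^{2/3}\rceil$ translates of the kernel with disjoint supports. With probability tending to 1, at least half of them have modulus at least $c$ at $c\log n$ or more observations. Their means are $O(h)$. Apply (26) with the largest $k$ such that $2^{2^k}\le\sqrt n$. This gives $\Gamma(T_n^\circ)\ge c'\log n$, so $(C)$ fails. $\square$

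*Corollary 2.5.* (i) The Lipschitz class on the square has sup-norm entropy at most $Cr^{-2}$. For $r<n^{-1/2}$, subdividing cubes of $\mathbb R^n$ gives $\log\mathcal N_\infty(T_n,r)\le Cn+n\log(C/(r\sqrt n))$. By $(T.3)$, $\gamma_1(T_n)\le C\sqrt n=o(w_n)$. The Efron–Stein inequality gives $\operatorname{Var}D_n\le Cn$. Theorem 2.2(iii) and Corollary 2.3 now apply.

(ii) Here $w_n=O(n^{1-1/p})$ (see Dudley [9]). Divide $[0,1]^p$ into $\lceil n^{1/p}\rceil^p$ equal cubes $Q$. With probability tending to 1, a fixed fraction of them contain an observation in the concentric cube of half the side. On an even number of such cubes, still of order $n$, consider the functions $\sum_Q\pm\operatorname{dist}(\cdot,Q^c)$ with equally many signs of each kind. They are 1-Lipschitz and have mean zero.

A greedy packing of the sign vectors gives $e^{cn}$ of these functions, any two of which differ by at least $cn^{-1/p}$ at $cn$ observations. By (26) with $2^k\asymp n$, we get $\Gamma(T_n^\circ)\ge c'n^{1-1/p}$. Hence $(C)$ fails. $\square$
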